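\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cset}{\mathcal{C}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{Collision Avoidance and Goal Arrival for Equal-Speed Robots with a Common Compass using a One-Sided Dynamic Vortex Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies any number $N$ of identical, disc-shaped, non-holonomic robots that travel at a common constant speed in an obstacle-free plane and share a compass direction. Martis and Rao used a dynamic vortex potential field (PF) to prevent the collision of two cooperative point robots. Here, their field is replaced by a one-sided one, in which a robot gives way only to nearby robots with a smaller heading angle. The new field obeys a maximum principle, which excludes collisions from every collision-free initial state. Suppose further that the initial gap of each pair is at least a fixed multiple of the turning radius times the difference of their headings. Then the turning limit is respected and, with a suitable attractive field, every robot passes through its goal within an explicit time that is polynomial in $N$. The goals are arbitrary and may coincide. A robot that has arrived either leaves the workspace or keeps moving and cooperating. The law uses no communication, labels or randomness, and a robot remembers only whether it has arrived. The acceleration needed for arbitrary initial headings is optimal up to an absolute factor when the minimum initial gap is at most one robot diameter.
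\end{abstract}

\section{Introduction}

Robots that cannot slow down, such as fixed-wing aircraft in level flight, have to resolve every conflict by steering. A feedback law for such robots should keep them apart and should also bring each of them to its goal. Artificial potential fields (PFs) are a popular way of building such laws from local measurements, but attraction and repulsion can balance and hold a robot away from its goal. Vortex fields \cite{DeLuca,Kosecka} counter this by deflecting all robots to the same side.

Martis and Rao \cite{MR} built a vortex field from the velocity-dependent potential of Park et al.\ \cite{Park}. Their main result, \cite[Theorem 3.1]{MR}, states that two cooperative point robots on a collision path do not collide. The inputs in that theorem are unbounded. Discs with bounded inputs are analysed in head-on encounters, and an extension to more robots is outlined by summing pairwise Lyapunov functions. The attractive and repulsive fields are studied one at a time, so arrival in the presence of other robots is not established.

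For arbitrarily many robots, safety is much better understood than arrival. The closest work is the generalised roundabout policy of Pallottino et al.\ \cite{GRP}, a decentralised hybrid law for constant-speed vehicles with bounded curvature. It is proved safe for any number of vehicles. Arrival for general $N$ is conjectured there, under a sparsity condition on the goals, and is assessed by random sampling. The barrier functions of Squires et al.\ \cite{Squires} and the trajectory-exchange scheme of Vielmetti et al.\ \cite{R3R} guarantee safety but not arrival. The curvature-constrained vector field of Xiao et al.\ \cite{Xiao} addresses path following, and uses communication and an ordering of the robots. Results that do include progress use speed changes, as in the hybrid protocol of Garg and Panagou \cite{Garg} and the decision dynamics of Sinhmar et al.\ \cite{Sinhmar}, or analyse two aircraft, as in Qi et al.\ \cite{Qi}.

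In this paper, both properties are proved for a single explicit law. The robot model and the measurements are those of \cite{MR}, but both fields are different. For identical cooperative robots with a common compass in an obstacle-free plane, the contributions are
\begin{enumerate}
\item collision avoidance for any number of discs, from every collision-free initial state and for every gain, with explicit bounds on the gaps and the turn rates (Theorem~\ref{thm:safe});
\item arrival of all robots at arbitrary goals, in an explicit polynomial time, from every initial state that satisfies the pairwise condition \eqref{eq:adm}, provided that robots leave or keep cooperating after they arrive (Theorem~\ref{thm:live});
\item an acceleration requirement that does not depend on $N$ and is optimal within a factor $6\pi^2$ when the minimum initial gap is at most one robot diameter (Theorem~\ref{thm:bounded}); and
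\item a proof that a deterministic law shared by all robots cannot serve arbitrary goals if it is invariant under rotations (Proposition~\ref{prop:compass}).
\end{enumerate}
No exceptional set of initial states is removed, so exactly symmetric encounters are covered. To our knowledge, this is the first proof of safety together with arrival for arbitrarily many constant-speed robots with bounded turn rate under a deterministic, local and communication-free law.

Several ingredients come from earlier work. The repulsive potential is a ratio of relative speed to distance, as in \cite{Park,MR}. Preventing collisions by an alignment that becomes singular at contact is the mechanism of singular Cucker--Smale models \cite{Carrillo,Ahn}, and one-directional alignment appears in \cite{Shen}. Keeping a shared evasive maneuver available is the idea behind \cite{Squires}. Forbidding headings to cross one direction, so that robots cannot yield to each other in a cycle, is analogous to the turn model of network routing \cite{Glass}. The new steps are a maximum principle for the potential, the use of the evasive maneuver as a final approach that no other robot can disturb, and a proof that every robot is eventually captured by that approach.

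Sec.~\ref{sec:prelim} describes the model. Sec.~\ref{sec:main} defines the fields and proves collision avoidance and arrival. Sec.~\ref{sec:comp} explains why the field of \cite{MR} had to be changed, and Sec.~\ref{sec:conc} concludes. The results are theoretical, and no experiments are reported.

\section{Preliminaries}\label{sec:prelim}

\subsection{Robot description}

The robots $R_1,\dots,R_N$, $N\ge2$, are discs of diameter $\rho\ge0$, with centres $z_i=(x_i,y_i)$ and a common speed $V>0$. They move according to
\begin{equation}\label{eq:model}
\dot x_i=V\cos\phi_i,\qquad \dot y_i=V\sin\phi_i,\qquad \dot\phi_i=\omega_i,
\end{equation}
where the turn rate $\omega_i$ is the input. The positive $x$- and $y$-directions are called east and north. Headings are read as numbers in $[0,2\pi)$, and differences of headings are differences of these numbers, \emph{not} reduced modulo $2\pi$. It will be shown that no heading leaves this interval. We write $[u]^+=\max\{u,0\}$ and $\sat(u)=\min\{[u]^+,1\}$.

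\subsection{Engagement Dynamics}

The gap between $R_i$ and $R_j$ is $h_{ij}=\norm{z_i-z_j}-\rho$. A state is \emph{collision-free} if all gaps are positive. A gap changes no faster than the relative speed of the pair, so
\begin{equation}\label{eq:gap}
|\dot h_{ij}|\le 2V\left|\sin\frac{\phi_i-\phi_j}{2}\right|\le V|\phi_i-\phi_j|.
\end{equation}

Two standard facts about locally Lipschitz functions of time are used throughout. First, at almost every time, the derivative of the maximum or minimum of finitely many such functions equals the derivative of any function attaining it. Second, if $k\ge0$ and $\dot f\le-k$ almost everywhere on $\{f>f_*\}$, then $f(t)\le\max\{f_*,f(t_0)-k(t-t_0)\}$ for $t\ge t_0$.

\section{Main Results}\label{sec:main}

The law has one gain $K_p>0$, which defines the length $L=V/K_p$. An arrival tolerance $\varepsilon\in[0,L]$ is fixed, and $\varepsilon=0$ is allowed. The assumptions are as follows.
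\begin{enumerate}[label=A.\arabic*]
\item The plane contains no obstacles, and all robots use the same law and parameters.
\item Robot $R_i$ measures its heading, its position relative to its fixed goal $g_i$, and the relative positions and headings of the robots within distance $\rho+6\pi L$. All robots agree on the directions of the axes.
\item Robot $R_i$ \emph{arrives} at the first time when $\norm{z_i-g_i}\le\varepsilon$. From then on, it may be removed at any time, or never. While it is present, it obeys \eqref{eq:model} and applies the law.
\end{enumerate}
Sec.~\ref{sec:att}, all lemmas, and the proofs of Theorems~\ref{thm:safe} and~\ref{thm:live} use units in which $V=K_p=L=1$.

\subsection{Attractive Field}\label{sec:att}

The attractive field gives each robot a reference heading $a$. Drop the index $i$, and let $(X,Y)=z-g$ be the position relative to the goal.

The basic maneuver is the right turn $\dot\phi=-\phi$, which levels out towards the east. Starting from the heading $\phi\in[0,2\pi]$, it produces the displacement
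\[
\gamma_\phi(t)=\big(\gamma^x_\phi(t),\gamma^y_\phi(t)\big)=\int_0^t\big(\cos(\phi e^{-s}),\sin(\phi e^{-s})\big)\,ds .
\]
The \emph{capture set} consists of the states from which this maneuver leads to arrival:
\[
\Cset=\big\{(X,Y,\phi):\ \norm{(X,Y)+\gamma_\phi(t)}\le\varepsilon\ \text{for some }t\ge0\big\}.
\]
We shall also use the increasing function
\begin{equation}\label{eq:c}
c(\phi)=\int_0^\phi\frac{1-\cos u}{u}\,du,\qquad 0\le c(\phi)\le\int_0^2\frac u2\,du+\int_2^{2\pi}\frac2u\,du<4 .
\end{equation}

\begin{lemma}\label{lem:arc}
The set $\Cset$ is closed. Each of its states has $X\le5$ and $|Y|<4$, and the maneuver leads from it to arrival within time $5-X$. There is a locally Lipschitz function $\sigma(X,Y,\phi)$ such that $|\sigma-Y|<3$ and $\{X\le-2,\ \sigma=0\}\subset\Cset$.
\end{lemma}

\begin{proof}
Differentiation shows that $\gamma^x_\phi(t)=t-c(\phi)+c(\phi e^{-t})$, so $t-4\le\gamma_\phi^x(t)\le t$. Also,
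\[
|\gamma^y_\phi(t)|\le\int_0^{2\pi}\frac{|\sin u|}{u}\,du\le1+\ln(2\pi)<3 .
\]
Since $\varepsilon\le1$, a state in $\Cset$ has $|Y|<4$, and the time $t$ in the definition of $\Cset$ satisfies $0\le t\le5-X$. This bound on $t$ is locally uniform, so $\Cset$ is closed.

For $X\le-2$, the equation $X+\gamma^x_\phi(t)=0$ has a root, and all its roots satisfy $t\ge2$. For $t\ge2$, we have $\phi e^{-t}\le2\pi e^{-2}<\pi/3$, and hence $\dot\gamma^x_\phi>1/2$. The root $t_*(X,\phi)$ is therefore unique, and it is smooth by the implicit function theorem. The function
\[
\sigma=Y+\gamma^y_\phi\big(t_*(\min\{X,-2\},\phi)\big)
\]
has the stated properties.
\end{proof}

For $X\le-2$, the number $\sigma$ is the signed distance by which the maneuver would pass to the north of the goal. Outside $\Cset$, define the locally Lipschitz functions
\[
q=\frac{\sigma}{\max\{|\sigma|,\sat(X+2)\}}\in[-1,1],\qquad
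\beta=\frac\pi4+\frac\pi2\sat(-X-32).
\]
The denominator is positive there by Lemma~\ref{lem:arc}.

\begin{definition}
A robot that has not arrived is \emph{homing} if its state is in $\Cset$, and \emph{cruising} otherwise. The reference heading is
\begin{equation}\label{eq:att}
a=\begin{cases}
\pi+q\beta&\text{for a cruising robot},\\
0&\text{for a homing robot},\\
7\pi/4&\text{for a robot that has arrived}.
\end{cases}
\end{equation}
\end{definition}

Outside two narrow strips, a cruising robot is thus sent along one of the four diagonal directions, towards a point west of its goal. The following properties of a cruising robot are immediate from the definitions.
\begin{enumerate}[label=(P\arabic*)]
\item $\pi/4\le a\le7\pi/4$.
\item If $q=-1$, then $a\le3\pi/4$. If $q=1$, then $a\ge5\pi/4$. If $|Y|\ge4$, then $q=\sgn Y$.
\item If $X\ge-32$, then $3\pi/4\le a\le5\pi/4$.
\item While the robot cruises in $X\le-2$, the value $q=\sgn\sigma\in\{-1,1\}$ is constant. If $X\le-33$, then $a=\pi/4$ for $q=-1$ and $a=7\pi/4$ for $q=1$.
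\end{enumerate}

\subsection{One-Sided Dynamic Vortex Field}

The repulsive potential of $R_i$ is
\begin{equation}\label{eq:U}
\U_i=\max_{j\ne i}\left[\frac{3L(\phi_i-\phi_j)}{h_{ij}}-1\right]^+,
\end{equation}
with $\U_i=0$ if no other robot is present. A robot $R_j$ contributes only if $\phi_j<\phi_i$ and $h_{ij}<6\pi L$, so the measurements in A.2 suffice. The input is
\begin{equation}\label{eq:law}
\omega_i=K_p\Big([1-\U_i]^+\,a_i-\max\{1,\U_i\}\,\phi_i\Big).
\end{equation}

\begin{definition}
A collision-free state is \emph{admissible} if $\U_i\le1$ for all $i$, that is, if
\begin{equation}\label{eq:adm}
h_{ij}\ge\tfrac32L\,|\phi_i-\phi_j|\qquad\text{for all }i\ne j .
\end{equation}
\end{definition}

Every collision-free state is admissible once $K_p$ is large enough. In an admissible state, \eqref{eq:law} is the proportional heading controller
\begin{equation}\label{eq:lawadm}
\omega_i=K_p\big((1-\U_i)a_i-\phi_i\big).
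\end{equation}

\begin{remark}
By \eqref{eq:lawadm}, the potential rotates the attractive direction clockwise through the angle $\U_ia_i$. All robots are deflected to the same side, which makes this a vortex field. Two kinds of robot are not deflected: one whose heading is the smallest in its neighbourhood, for which $\U_i=0$, and a homing robot, for which $a_i=0$. The proof of arrival rests on these two facts.
\end{remark}

\subsection{Collision Avoidance between Multiple Robots}

Collision avoidance does not depend on how the reference headings are chosen.

\begin{theorem}\label{thm:safe}
Let $N\ge2$, $\rho\ge0$ and $K_p>0$, and let all robots apply \eqref{eq:law} with arbitrary measurable references $a_i(t)\in[0,2\pi]$. Let the initial state be collision-free, and put $\bar\U=\max\{1,\U_1(0),\dots,\U_N(0)\}$. Then the closed loop has a unique solution for all $t\ge0$, the headings stay in $[0,2\pi)$, and
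\[
\U_i(t)\le\bar\U,\qquad |\omega_i(t)|\le2\pi K_p\bar\U,\qquad
h_{ij}(t)\ge h_{ij}(0)\,e^{-(1+\bar\U)K_pt/3}>0 .
\]
In particular, an admissible state remains admissible. Moreover, the state is admissible for all $t\ge(\ln4)/K_p$. These conclusions persist if robots are removed along the way.
\end{theorem}

\begin{proof}
Regard the headings as real variables. On the collision-free set, the right-hand side is measurable in time and locally Lipschitz in the state, uniformly in time. Hence there is a unique maximal solution in this set. Along it,
\[
-\max\{1,\U_i\}\,\phi_i\le\dot\phi_i\le2\pi-\max\{1,\U_i\}\,\phi_i .
\]
The first inequality keeps $\phi_i\ge0$. The second then gives $\dot\phi_i\le2\pi-\phi_i$, which keeps $\phi_i<2\pi$.

Consider the function
\[
S=\max_{i\ne j}\frac{3(\phi_i-\phi_j)}{h_{ij}},\qquad\text{for which}\qquad \max_i\U_i=[S-1]^+ .
\]
Suppose that $S>2$, and let the pair $(i,j)$ attain the maximum. Then $\U_i=S-1>1$ and $\U_j\le S-1$, so
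\[
\dot\phi_i=-(S-1)\phi_i,\qquad \dot\phi_j\ge-(S-1)\phi_j .
\]
By \eqref{eq:gap}, $\dot h_{ij}\ge-(\phi_i-\phi_j)=-Sh_{ij}/3$. Thus, almost everywhere on $\{S>2\}$,
\begin{equation}\label{eq:maxp}
\frac{\dot S}{S}=\frac{\dot\phi_i-\dot\phi_j}{\phi_i-\phi_j}-\frac{\dot h_{ij}}{h_{ij}}\le-(S-1)+\frac S3=1-\frac{2S}{3}<0 .
\end{equation}
It follows that $S\le\max\{2,S(0)\}=1+\bar\U$, which is the bound on $\U_i$. Both terms in \eqref{eq:law} lie in $[0,2\pi\bar\U]$, which gives the bound on $\omega_i$. For every pair, \eqref{eq:gap} gives $\dot h_{ij}\ge-(1+\bar\U)h_{ij}/3$, and the bound on the gaps follows. On bounded time intervals, the solution therefore stays in a compact subset of the collision-free set, so it exists for all time.

If $S>2$ throughout $[0,t]$, then $w=1/S$ satisfies $\dot w\ge\frac23-w$ by \eqref{eq:maxp}. Hence $\frac12>w(t)\ge\frac23(1-e^{-t})$, which forces $t<\ln4$. So $S\le2$ from time $\ln 4$ onwards. Finally, removing a robot cannot increase $S$, so the estimates survive removals.
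\end{proof}

\begin{remark}
The centres always remain more than $\rho$ apart, and $\rho$ may be chosen larger than the physical diameter. For instance, point robots that start at mutual distances of at least $d$ can be kept more than $\rho$ apart forever, for any prescribed $\rho<d$ and any $N$.
\end{remark}

\subsection{Arrival of Multiple Robots at their Goals}

The reference \eqref{eq:att} switches with the mode of the robot, which is cruising, homing or arrived. Solutions are understood in the usual piecewise sense: the state is continuous, and the modes are constant on each of a sequence of consecutive intervals $[t_k,t_{k+1})$, on which the differential equations hold.

\begin{theorem}\label{thm:live}
Under A.1--A.3, let $N\ge2$ robots apply \eqref{eq:att}--\eqref{eq:law} from an admissible initial state. Let the goals be arbitrary, and let a disc of radius $D$ contain all initial positions and goals. Then, for any choice of removals, the solution exists for all time and is unique, with at most $2N$ mode changes. It is collision-free, it satisfies $|\omega_i|\le2\pi K_p$, and every robot arrives by the time
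\begin{equation}\label{eq:time}
\frac{15N}{V}\Big(D+N(\rho+52L)\Big).
\end{equation}
\end{theorem}

The proof bounds separately the time during which no robot is homing and the time during which some robot is. The hypotheses of the theorem are in force in the five lemmas below. The origin is placed at the centre of the disc, and
\[
\Lambda=N(\rho+27),\qquad B=D+\Lambda+50\ge104 .
\]

\begin{lemma}\label{lem:wp}
The solution exists for all time, is unique, and is admissible. Each robot passes through its modes in the order cruising, homing, arrived, possibly skipping some. A homing robot obeys $\dot\phi_i=-\phi_i$ until it arrives.
\end{lemma}

\begin{proof}
Start from an admissible state and freeze the modes. While the cruising robots stay outside the closed set $\Cset$, the right-hand side is locally Lipschitz, so there is a unique local solution. Theorem~\ref{thm:safe} applies to the references realised along it. Hence this solution is admissible, and it has an admissible limit at any finite end time.

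By \eqref{eq:lawadm}, a homing robot obeys $\dot\phi_i=-\phi_i$ whatever the others do, so it stays in $\Cset$ until it arrives. The frozen modes are therefore the true modes until a cruising robot reaches $\Cset$ or a homing robot arrives. Restart at such a time, and at each removal. Modes only advance, so there are at most $2N$ mode changes and $N$ removals.
\end{proof}

The next lemma turns bounds on references into bounds on headings. For $t\ge4$, the interval $[t-4,t]$ is called the \emph{window} of $t$.

\begin{lemma}\label{lem:head}
Let $R_i$ be present at a time $t\ge4$, and let $A\in[0,2\pi]$.
\begin{enumerate}[label=(\alph*)]
\item If $a_i\le A$ throughout the window, then $\phi_i(t)\le A+\pi/12$.
\item Suppose that $a_j(s)\ge A$ for every $s$ in the window and every robot $R_j$ present at time $s$ with $\norm{z_j(s)-z_i(t)}\le\Lambda$. Then $\phi_i(t)\ge A-\pi/12$.
\end{enumerate}
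\end{lemma}

\begin{proof}
Part (a) follows from $\dot\phi_i\le A-\phi_i$ and $2\pi e^{-4}<\pi/12$.

For (b), join two robots by an edge if their gap at time $t-4$ is at most $27$, and let $J$ be the connected component of $R_i$. For $j\in J$ and $s$ in the window,
\[
\norm{z_j(s)-z_i(t)}\le(N-1)(\rho+27)+8\le\Lambda,
\]
so $a_j(s)\ge A$. During the window, the gap between a robot in $J$ and a robot outside $J$ exceeds $19>6\pi$, so they do not interact. Let $m(s)$ be the smallest heading among the members of $J$ that are present. A robot attaining it has $\U_j=0$, and hence $\dot m\ge A-m$ almost everywhere. Removals can only increase $m$. Therefore $\phi_i(t)\ge m(t)\ge A-Ae^{-4}\ge A-\pi/12$.
\end{proof}

\begin{lemma}\label{lem:box}
Every cruising robot satisfies $X_i\le2B$ and $|Y_i|\le2B$.
\end{lemma}

\begin{proof}
It is enough to show that $x_i\le B$ and $|y_i|\le B$. This holds for $t\le4$. Let $R_i$ be cruising at a time $t\ge4$, and hence at all earlier times.

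If $y_i(t)\le-B$, then $Y_i\le-4$ on the window. By (P2) and Lemma~\ref{lem:head}(a), $\phi_i(t)\in[0,5\pi/6]$, so $\dot y_i\ge0$.

If $y_i(t)\ge B$, then each robot within $\Lambda$ of $z_i(t)$ has $Y_j\ge50$. Such a robot is not homing, by Lemma~\ref{lem:arc}, and so it has $a_j\ge5\pi/4$. By (P1) and Lemma~\ref{lem:head}, $\phi_i(t)\in[7\pi/6,11\pi/6]$, so $\dot y_i<0$.

If $x_i(t)\ge B$, then each robot within $\Lambda$ of $z_i(t)$ has $X_j\ge50$. It is not homing, and so it has $a_j\ge3\pi/4$. By (P3), $a_i\le5\pi/4$ on the window. Hence $\phi_i(t)\in[2\pi/3,4\pi/3]$, so $\dot x_i<0$.
\end{proof}

While no robot is homing, the cruising robots are swept north, then west, and then south, until one of them is captured.

\begin{lemma}\label{lem:quiet}
Suppose that no robot is homing on $[t_0,t_1]$, and that the set of cruising robots is constant and non-empty there. Then $t_1-t_0\le13B$.
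\end{lemma}

\begin{proof}
Suppose that $t_1-t_0>13B$. Put
\[
t_a=t_0+4B+4,\qquad t_b=t_a+4B+60,\qquad t_c=t_1-26 .
\]
Since $B\ge104$, we have $t_c-t_b>4B+10$.

\emph{North.} All references are at least $\pi/4$ on $[t_0,t_1]$. By Lemma~\ref{lem:head}(b), all headings are at least $\pi/6$ on $[t_0+4,t_1]$. For a cruising robot and $t$ in this interval, (P2) and Lemma~\ref{lem:head}(a) then give
\begin{equation}\label{eq:north}
q_i=-1\text{ on the window of }t\quad\Longrightarrow\quad\dot Y_i(t)\ge\tfrac12 .
\end{equation}
The premise holds whenever $Y_i(t)\le-8$. Since $Y_i\ge-2B$, every cruising robot has $Y_i\ge-8$ on $[t_a,t_1]$.

We claim that, for a cruising robot and $t\in[t_a,t_c]$,
\begin{equation}\label{eq:side}
X_i(t)\le-28\quad\Longrightarrow\quad q_i(t)=1 .
\end{equation}
Otherwise, $X_i\le-2$ and $q_i=-1$ throughout $[t,t+26]$, by (P4). Applying \eqref{eq:north} on $[t+4,t+26]$ gives $Y_i(t+26)\ge-8+11=3$. Then $\sigma_i(t+26)>0$, which contradicts $q_i=-1$.

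\emph{West.} By \eqref{eq:side}, (P2) and (P3), all references are at least $3\pi/4$ on $[t_a,t_c]$. Let $t\in[t_a+4,t_c]$, and let a cruising robot have $X_i(t)\ge-28$. Then $X_i\ge-32$ on the window, so $a_i\le5\pi/4$ there. Lemma~\ref{lem:head} gives $\phi_i(t)\in[2\pi/3,4\pi/3]$, and so $\dot X_i(t)\le-1/2$. Since $X_i\le2B$, every cruising robot has $X_i\le-28$ on $[t_b,t_c]$. By \eqref{eq:side}, it also has $q_i=1$ there.

\emph{South.} All references now lie in $[5\pi/4,7\pi/4]$ on $[t_b,t_c]$. By Lemma~\ref{lem:head}, every cruising robot has $\dot Y_i\le-1/2$ on $[t_b+4,t_c]$, an interval longer than $4B+6$. Since $Y_i\le2B$, this gives $Y_i(t_c)<-3$. Then $\sigma_i(t_c)<0$, which contradicts $q_i(t_c)=1$.
\end{proof}

Lemma~\ref{lem:box} gives no bound towards the west, and a robot captured far to the west has a long final approach. This time is controlled by a Lyapunov function that increases only at captures.

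\begin{lemma}\label{lem:homing}
The set of times at which some robot is homing has measure at most $2NB$.
\end{lemma}

\begin{proof}
Let $d_i=-x_i-D-37$, so that $d_i\ge0$ implies $X_i\le-37$. With $c$ from \eqref{eq:c}, define $W=\max_iW_i$, where
\[
W_i=\begin{cases}
[d_i+c(\phi_i)]^+&\text{if $R_i$ is homing},\\
[d_i]^+&\text{if $R_i$ is cruising with $q_i<0$},\\
[d_i-\Lambda-5]^+&\text{if $R_i$ is cruising with $q_i\ge0$},\\
0&\text{if $R_i$ has arrived}.
\end{cases}
\]
Both cruising formulas vanish for $X_i\ge-37$, and $q_i$ is constant while $X_i\le-2$. Hence $W_i$ is locally Lipschitz within each mode. Its only possible upward jump occurs when $R_i$ starts homing, and has size at most $\Lambda+9$. Also, $W=0$ on $[0,4]$, because $d_i\le-33$ there.

We show that $\dot W\le-1/2$ at almost every time $t$ with $W(t)>0$. Let $R_i$ attain the maximum at time $t$.

\emph{Case 1: $R_i$ is homing.} Since $\dot\phi_i=-\phi_i$, we have $\dot W_i=-\cos\phi_i-(1-\cos\phi_i)=-1$.

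\emph{Case 2: $R_i$ is cruising with $q_i<0$.} On the window, $X_i\le-33$, and so $a_i=\pi/4$ by (P4). Lemma~\ref{lem:head}(a) gives $\phi_i(t)\in[0,\pi/3]$. Hence $\dot W_i=-\cos\phi_i\le-1/2$.

\emph{Case 3: $R_i$ is cruising with $q_i\ge0$.} Here $d_i(t)=W(t)+\Lambda+5$. Let $s$ be in the window, and let $\norm{z_j(s)-z_i(t)}\le\Lambda$. We claim that $a_j(s)=7\pi/4$. This is clear if $R_j$ has arrived by time $s$, so suppose that it has not. Since $d_j(s)\ge W(t)+5$, it cannot arrive during $[s,t]$, and it has $d_j\ge W(t)+1$ and $X_j\le-37$ throughout that interval. If it were homing, or cruising with $q_j=-1$, at time $s$, then by (P4) it would be in one of these two situations at time $t$. This would give $W_j(t)\ge W(t)+1$, which is impossible. So it is cruising with $q_j(s)=1$, and the claim follows from (P4). Lemma~\ref{lem:head}(b) now gives $\phi_i(t)\in[5\pi/3,2\pi)$, and again $\dot W_i\le-1/2$.

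The function $W$ is non-negative, starts at zero, and has upward jumps of total size at most $N(\Lambda+9)$. Its derivative vanishes almost everywhere on $\{W=0\}$. Hence $\{W>0\}$ has measure at most $2N(\Lambda+9)$.

If $W(t)=0$ and $R_i$ is homing, then $d_i(t)\le0$, so $X_i(t)\ge-2D-37$. By Lemma~\ref{lem:arc}, $R_i$ arrives within time $2D+42$. For each robot, such times $t$ therefore have measure at most $2D+42$. The total is at most $N(2\Lambda+2D+60)\le2NB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:live}]
Everything except \eqref{eq:time} follows from Lemma~\ref{lem:wp} and Theorem~\ref{thm:safe}. Let $\tau_i\in[0,\infty]$ be the first time at which $R_i$ is not cruising. These times cut $[0,\max_i\tau_i)$ into at most $N$ intervals. On each of them, the set of cruising robots is constant and non-empty, and no robot starts homing after the left endpoint. The times in such an interval at which no robot is homing therefore form a single subinterval. By Lemma~\ref{lem:quiet}, its length is at most $13B$.

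At every other time before the last arrival, some robot is homing. By Lemma~\ref{lem:homing}, all robots have arrived by the time $13NB+2NB=15NB$. Since $N\ge2$, we have $B\le D+N(\rho+52)$, and restoring the units gives \eqref{eq:time}.
\end{proof}

\begin{remark}
A robot may be carried alongside one with a smaller heading for a long distance, as in the blocking studied in \cite{Qi}. The bound \eqref{eq:time} includes all such episodes. It is not claimed to be optimal.
\end{remark}

\subsection{Non-Point Robots with Bounded Inputs}

Let the acceleration be limited by $V|\omega_i|\le F_{\lim}$, so that the minimum turning radius is $R_{\mathrm{turn}}=V^2/F_{\lim}$.

\begin{theorem}\label{thm:bounded}
Assume A.1--A.3, with $K_p=F_{\lim}/(2\pi V)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the initial state is collision-free and that $h_{ij}\ge3\pi R_{\mathrm{turn}}|\phi_i-\phi_j|$ initially for all pairs. Then the law \eqref{eq:att}--\eqref{eq:law} respects the acceleration limit, and the conclusions of Theorem~\ref{thm:live} hold. In particular, this is so for every $N$ and all initial headings if the initial gaps are at least $h_0>0$ and
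\[
F_{\lim}\ge6\pi^2V^2/h_0 .
\]
\item If $0<h_0\le\rho$ and $F_{\lim}\le V^2/h_0$, then two robots that start head-on with gap $h_0$ collide under all inputs that respect the limit, as long as both remain present.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $L=2\pi R_{\mathrm{turn}}$, so the hypothesis is \eqref{eq:adm}, and $V|\omega_i|\le2\pi K_pV=F_{\lim}$. The last statement follows from $|\phi_i-\phi_j|<2\pi$.

(b) At time $t=h_0/V$, each robot is within $F_{\lim}t^2/2\le h_0/2$ of the point it would have reached without turning. These two points are $\rho-h_0$ apart, so the centres are at most $\rho$ apart.
\end{proof}

Thus, for $h_0\le\rho$, bringing any number of robots safely to their goals takes at most $6\pi^2$ times the acceleration needed just to separate one head-on pair.

\subsection{Implementation}

At each instant, a robot evaluates \eqref{eq:att} from its own state and takes one maximum over its neighbours in \eqref{eq:U}. It does not need to know $N$, $D$, or the goals and modes of the others. If a timer is available, the admissibility condition can be dropped for any fixed gain, and any other guidance rule, such as pointing straight at the goal, can be tried first.

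\begin{corollary}
Under A.1--A.3, let the initial state be collision-free and let $t_0\ge(\ln4)/K_p$. Let the robots apply \eqref{eq:law}, with arbitrary measurable references in $[0,2\pi]$ before $t_0$ and with \eqref{eq:att} from $t_0$ onwards. Then no collision occurs, $|\omega_i|\le2\pi K_p\bar\U$, and every robot arrives by the time
\[
t_0+\frac{15N}{V}\Big(D+Vt_0+N(\rho+52L)\Big).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:safe}, the state at time $t_0$ is admissible. The positions and goals then lie in a disc of radius $D+Vt_0$. Apply Theorem~\ref{thm:live} from that time. Its proof uses $N\ge2$ only as an upper bound on the number of robots, so earlier arrivals and removals do not affect it.
\end{proof}

\section{Comparison with the Reciprocal Vortex PF}\label{sec:comp}

The potential \eqref{eq:U} is singular at contact and refers to a compass direction, whereas the field of \cite{MR} has neither feature. This section gives a reason for each change.

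In \cite{MR}, the attractive force points at the goal and has a constant magnitude $\kappa>0$. For two robots at distance $r$ with relative speed $V_{rel}$, the repulsive force of \cite[Theorem 3.1]{MR} has magnitude at most $2\lambda V_{rel}/r^2$, where $\lambda>0$ is a gain. The implemented input is $\omega_i=K_p(\phi_{i\mathrm{Des}}-\phi_i)$, where $\phi_{i\mathrm{Des}}$ is the direction of the total force.

\begin{proposition}
For every $\rho>0$ and all gains $\kappa,\lambda,K_p>0$, there are goals and an admissible initial state of two robots from which this law leads to a collision.
\end{proposition}

\begin{proof}
Place $R_1$ and $R_2$ at $(\mp(\rho+h_0)/2,0)$, both heading north. This state is admissible for every $h_0>0$. Put their goals at a large fixed distance from them, in the directions $\pi/4$ and $3\pi/4$, respectively. The following estimates hold for small $t$ until a collision occurs, with constants independent of $h_0$.

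The turn rates are bounded, so $V_{rel}=O(t)$, and the repulsive forces are $O(t)$ because $r>\rho$. The attractive forces also change by $O(t)$. Hence $\phi_{1,2}=\pi/2\mp\pi K_pt/4+O(t^2)$, and integration gives
\[
x_2-x_1=\rho+h_0-\tfrac{\pi}{4}VK_pt^2+O(t^3),\qquad y_2-y_1=O(t^3).
\]
At a sufficiently small fixed time $t>0$, the gap would thus be at most $h_0-\pi VK_pt^2/8$. This is negative for small $h_0$.
\end{proof}

This does not contradict \cite[Theorem 3.1]{MR}, which concerns points, and it does not address the saturated variant in \cite{MR}. It shows that no choice of gains makes the unsaturated field safe for discs on the whole admissible set.

The second obstruction applies to every law that uses no compass.

\begin{proposition}\label{prop:compass}
Let $\varepsilon\le\rho/2$. Suppose that two robots use the same deterministic law, that the law is invariant under rotations and translations of the plane, and that the closed loop has unique solutions. Then there are goals, and initial states with arbitrarily large gap, for which neither robot arrives without a collision.
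\end{proposition}

\begin{proof}
Give both robots the origin as their goal, and start them with $z_2=-z_1$ and opposite velocities. A half-turn about the origin, followed by an exchange of the robots, preserves both the law and the initial data. By uniqueness, $z_2(t)=-z_1(t)$ up to the first arrival. At that time, $\norm{z_1-z_2}\le2\varepsilon\le\rho$.
\end{proof}

\section{Conclusions}\label{sec:conc}

A one-sided dynamic vortex field was shown to keep any number of equal-speed robots with a common compass apart, from every collision-free state. From every admissible state, it also brings all of them to arbitrary goals in polynomial time, with a turn rate and a sensing range that do not depend on their number. The constants have not been optimised. For arbitrary headings, the required initial spacing is larger than that of \cite{GRP} by up to a constant factor, while robots with nearly equal headings may start almost in contact. The analysis assumes exact measurements. It does not cover unequal speeds, obstacles, robots that stop at their goals, or the non-cooperative and attacking robots of \cite{MR}. It remains open whether a law of this kind can replace the term $ND$ in \eqref{eq:time} by a constant multiple of $D$.

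\end{document}
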